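# The sharp parameter condition for warm-started PDHG and message passing on the Gaussian LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard conditions for the primal-dual hybrid gradient (PDHG) method bound its step sizes $\tau,\sigma$ in terms of $\|A^TA\|$. We find the constant that replaces $\|A^TA\|$ near the solution of the LASSO, for an $m\times n$ i.i.d. Gaussian matrix, Gaussian noise, a fixed regularization parameter and $m/n\to\delta$. It is an explicit number $L$, the limiting largest eigenvalue of the Gram matrix of the selected columns. For $\delta<1$ it is $O(\log(e/\delta))$, while the limit of $\|A^TA\|$ exceeds $1/\delta$. Let $\alpha$ be the extrapolation parameter. If $(1+2\alpha)\tau\sigma L<4+2\tau$ and $\alpha\ge1/(2+2\tau)$, then with high probability PDHG converges linearly after a warm-up. The rate and the length of the warm-up do not depend on the dimension. If the first inequality is strictly reversed, then with high probability PDHG does not converge. We also obtain the exact convergence threshold of approximate message passing with eventually frozen parameters. Beyond this threshold, the original message passing algorithm has, with high probability, no limit near the LASSO solution, although its state evolution converges.

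*2020 Mathematics Subject Classification.* Primary: 90C25, 65K05; Secondary: 60B20, 62J07.

*Key words and phrases.* Primal-dual hybrid gradient method, parameter condition, LASSO, approximate message passing, outlier eigenvalue.

## 1. Introduction

We study the saddle-point problem

$$
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \lambda\|x\|_1+y^T(Ax-b)-\tfrac12\|y\|^2, \tag{1.1}
$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\lambda>0$. Maximizing over $y$ gives the LASSO, $\min_x\lambda\|x\|_1+\frac12\|Ax-b\|^2$. Let $\mathcal S_\theta(g)=\operatorname{sgn}(g)(|g|-\theta)_+$, applied coordinatewise. With the strongly concave block updated first, the PDHG method is

$$
\begin{cases}
y^{k+1}=\big(y^k+\tau(Ax^k-b)\big)/(1+\tau),\\
x^{k+1}=\mathcal S_{\sigma\lambda}\big(x^k-\sigma A^T[y^{k+1}+\alpha(y^{k+1}-y^k)]\big).
\end{cases} \tag{1.2}
$$

The case $\alpha=0$ is the method of Zhu and Chan [24]. The case $\alpha=1$ is that of Chambolle and Pock [7], which converges when $\tau\sigma\|A^TA\|<1$.

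Zhang, Kong, Liu and Shen [22] showed that strong convexity of one block permits longer steps. For (1.1), where the modulus is one, their best choice amounts to

$$
\alpha=\frac1{1+\tau},\qquad \tau\sigma\|A^TA\|\le1+\tau . \tag{1.3}
$$

Other enlargements are proved in [2, 13, 18]. All of them keep the factor $\|A^TA\|$. The authors of [22] point out that this factor can be large, and their default LASSO experiment, with a Gaussian matrix and $n=100m$, is such a case.

Several approaches avoid $\|A^TA\|$. Xu and He [21] use the mean eigenvalue of $A^TA$, but add backtracking and a correction step. Restricted eigenvalues give sufficient conditions for very sparse problems [20]. Local analysis [12] shows that the final phase of PDHG is governed by the submatrix $A_S$, where $S$ is the support of the solution. That analysis applies only after $S$ has been identified exactly. It also leaves open the size of $\|A_S\|$, which is delicate because $S$ depends on $A$.

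A second line of work concerns approximate message passing (AMP) [8]:

$$
z^k=b-Ax^k+\beta_kz^{k-1},\qquad x^{k+1}=\mathcal S_{\theta_k}(x^k+A^Tz^k),\qquad \beta_k=\|x^k\|_0/m, \tag{1.4}
$$

with $x^0=0$ and $z^{-1}=0$. AMP is a form of PDHG [15] whose steps ignore $\|A^TA\|$. Bayati and Montanari [4] proved that it approaches the LASSO solution for Gaussian $A$ if one first lets $n\to\infty$ and then $k\to\infty$. Later work lets $k$ grow with $n$ [11, 16]. Convergence as $k\to\infty$ on a fixed large instance has been studied for $\mathbb Z_2$-synchronization [6], but to our knowledge it was open for the LASSO.

This paper addresses both questions for the Gaussian model of Section 2. The following statements hold with probability tending to one.

- The extreme eigenvalues of $A_S^TA_S$ are close to explicit numbers $\ell$ and $L$. They remain so after any change of a small fraction of the columns (Theorem 4.3).
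- The saddle point is locally attracting if $(1+2\alpha)\tau\sigma L<4+2\tau$. If also $\alpha\ge1/(2+2\tau)$, its basin has radius of order $\sqrt n$ and is reached by a warm-up of bounded length. If the first inequality is strictly reversed, the iterates do not converge (Theorem 4.7).
- Let $\beta=\lim|S|/m$. AMP with parameters frozen at their limits after sufficiently many steps converges if $L<2(1+\beta)$, and does not if $L>2(1+\beta)$. In the second case the original algorithm (1.4) has no limit near the solution (Theorem 4.8). Both cases occur (Proposition 5.1).

Section 2 collects the known results that we use. Section 3 presents the new condition, and Section 4 proves that it is sharp. Section 5 estimates $L$ and the resulting gain in speed, and Section 6 concludes. The Appendix shows that some restriction on the starting point is unavoidable.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. For an index set $J$, $A_J$ is the corresponding column submatrix and $H_J=A_J^TA_J$. "With high probability" (whp) means with probability tending to one as $n\to\infty$.

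**Assumption (G).** The following hold throughout the paper.

- $m/n\to\delta\in(0,\infty)$, and $\lambda>0$ is fixed.
- $A$ has i.i.d. $N(0,1/m)$ entries, and $b=Ax^\circ+w$, where $w\sim N(0,\nu^2I_m)$ is independent of $A$ and $\nu>0$.
- $x^\circ$ is deterministic. The empirical law of its entries converges, with its second moment, to the law of a variable $X$ with $\mathbb P(X\ne0)>0$.

Thus the mean eigenvalue of $A^TA$ tends to $1$, and $\|A^TA\|\to(1+\delta^{-1/2})^2$.

For Lebesgue-almost every $(A,b)$, the LASSO has a unique solution $x^*$. With $S=\operatorname{supp}x^*$ and $r=b-Ax^*$, the matrix $A_S$ is then injective and

$$
(A^Tr)_j=\lambda\operatorname{sgn}x_j^*\quad(j\in S),\qquad |(A^Tr)_j|<\lambda\quad(j\notin S); \tag{2.1}
$$

see [17]. The saddle point is $(x^*,y^*)=(x^*,-r)$. We put $d_k=\|(x^k-x^*,y^k-y^*)\|$.

Let $Z\sim N(0,1)$ be independent of $X$.

**Proposition 2.1** (Bayati and Montanari [3, 4]). *There are unique $\omega,\theta>0$ such that, with $\hat X=\mathcal S_\theta(X+\omega Z)$,*

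$$
\omega^2=\nu^2+\delta^{-1}\mathbb E(\hat X-X)^2,\qquad \lambda=\theta(1-\beta),\qquad\text{where }\ \beta=\delta^{-1}\mathbb P(\hat X\neq0). \tag{2.2}
$$

*Put $\kappa=\theta/\omega$, and run (1.4) with $\theta_k=\kappa\omega_k$, where*

$$
\omega_0^2=\nu^2+\delta^{-1}\mathbb EX^2,\qquad \omega_{k+1}^2=\nu^2+\delta^{-1}\mathbb E\big(\mathcal S_{\theta_k}(X+\omega_kZ)-X\big)^2 .
$$

*Then $\omega_k\to\omega$. For fixed $k$, in probability, $\|z^k\|^2/m\to\omega_k^2$ and the empirical law of the pairs $(x_j^\circ,(x^k+A^Tz^k)_j)$ tends to the law of $(X,X+\omega_kZ)$ in the Wasserstein distance $W_2$. For every $\varepsilon>0$ and every sufficiently large fixed $k$, whp $\|x^k-x^*\|+\|z^k-z^{k-1}\|\le\varepsilon\sqrt n$.*

From now on AMP uses these thresholds. Note that $0<\beta<1$. Define $z^*=r/(1-\beta)$ and

$$
u=\frac{x^*-x^\circ}{\sqrt{m\nu^2+\|x^*-x^\circ\|^2}},\qquad v=\frac{A^Tr}{\|r\|}, \tag{2.3}
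$$

$$
p=\frac{\mathbb E[(\hat X-X)^2\,1_{\hat X\ne0}]}{\delta\omega^2},\qquad q=\frac{\kappa\,\mathbb E[(\hat X-X)\operatorname{sgn}\hat X]}{\delta\omega}. \tag{2.4}
$$

By (2.2), $p\le1-\nu^2/\omega^2<1$.

**Lemma 2.2.** *(a) For every $\varepsilon>0$ and every sufficiently large fixed $k$, the AMP iterates satisfy $\|x^k-x^*\|+\|z^{k-1}-z^*\|\le\varepsilon\sqrt n$ whp.*

*(b) In probability, $|S|/m\to\beta$, $\|r\|^2/m\to\lambda^2/\kappa^2$ and $(\|u_S\|^2,\|v_S\|^2,u_S^Tv_S)\to(p,\beta\kappa^2,q)$.*

*(c) Let $\xi,\sigma>0$ and $g^*=x^*+\sigma A^Tr$. There is $\varepsilon>0$ such that whp the following hold. Every set $T$ with $|T|\le\varepsilon n$ satisfies $\|u_T\|+\|v_T\|\le\xi$. For every $g$ with $\|g-g^*\|\le\varepsilon\sqrt n$, the set*

$$
T(g)=\big\{j:\ |g_j-g_j^*|\ge\big||g_j^*|-\sigma\lambda\big|\big\}
$$

*has at most $\xi n$ elements.*

*Proof.* By (1.4),

$$
(1-\beta)z^k-r=A(x^*-x^k)+\beta_k(z^{k-1}-z^k)+(\beta_k-\beta)z^k .
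$$

By Proposition 2.1, the limit of $\beta_k$ as $n\to\infty$ tends to $\beta$ as $k\to\infty$. This gives (a).

Put $x^d=x^*+A^Tz^*$. By (a) and Proposition 2.1, $\|z^*\|^2/m\to\omega^2$ and the empirical law of $(x^\circ_j,x^d_j)$ tends in $W_2$ to that of $(X,X+\omega Z)$. By (2.1), $x^*=\mathcal S_\theta(x^d)$. Since $X+\omega Z$ has no atoms, (b) follows.

The bound on $u_T$ follows from the uniform square integrability implied by $W_2$ convergence. The bound on $v_T$ follows from $|v_j|\le\lambda/\|r\|$. Finally, (2.1) gives

$$
\big||g_j^*|-\sigma\lambda\big|\ge\min\{1,\sigma(1-\beta)\}\,\big||x_j^d|-\theta\big|.
$$

So for small $t>0$, whp at most $\xi n/2$ of these margins are below $t$. Hence $|T(g)|\le\xi n/2+\varepsilon^2n/t^2$. ∎

We also use standard facts about Wishart matrices [1]. Let $W=G_0^TG_0$, where $G_0\in\mathbb R^{(m-1)\times s}$ has i.i.d. $N(0,1/m)$ entries and $s/m\to\beta$. The spectral distribution of $W$ tends to the Marchenko–Pastur law $\pi_\beta$, and its extreme eigenvalues tend to $(1\pm\sqrt\beta)^2$. By orthogonal invariance,

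$$
e^T\phi(W)e'-(e^Te')\int\phi\,d\pi_\beta\to0\quad\text{in probability} \tag{2.5}
$$

for bounded deterministic vectors $e,e'$ and for $\phi$ continuous near the support of $\pi_\beta$. With $\psi(\zeta)=(1+\zeta)(1+\beta/\zeta)$, the Stieltjes transform is

$$
\int\frac{d\pi_\beta(h)}{\psi(\zeta)-h}=\frac1{\beta+\zeta},\qquad|\zeta|>\sqrt\beta. \tag{2.6}
$$

## 3. New parameter condition

Consider the quadratic polynomial

$$
\chi(\zeta)=(\zeta+p)(\zeta+\beta-\beta\kappa^2)+q^2 . \tag{3.1}
$$

Let $[\zeta_-,\zeta_+]$ be the smallest closed interval that contains $[-\sqrt\beta,\sqrt\beta]$ and $\{\zeta\in\mathbb R:\chi(\zeta)<0\}$. Define

$$
\ell=\psi(\zeta_-),\qquad L=\psi(\zeta_+). \tag{3.2}
$$

For $\zeta\le-1$ both factors in (3.1) are negative, so $\zeta_->-1$. The function $\psi$ increases on each of the half-lines $|\zeta|\ge\sqrt\beta$, and $\psi(-1)=0$. Hence

$$
0<\ell\le(1-\sqrt\beta)^2,\qquad L\ge(1+\sqrt\beta)^2 .
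$$

For $\tau,\sigma>0$ and $\alpha\ge0$, the new parameter condition is

$$
(1+2\alpha)\,\tau\sigma L<4+2\tau . \tag{3.3}
$$

A *warm-up of length $k_0$* is either of the following procedures. Its output is the starting point of (1.2).

- Run $k_0$ steps of (1.2) from the origin, with $\alpha=1$ and fixed steps satisfying $\tau_0\sigma_0(1+\delta^{-1/2})^2<1$.
- Run $k_0$ steps of AMP and return $(x^{k_0},-(1-\beta)z^{k_0-1})$.

**Remarks.**

- The rule (1.3), with $L$ in place of $\|A^TA\|$, satisfies (3.3). The left side of (3.3) is then at most $3+\tau$.
- *Frozen AMP* is (1.4) with $(\beta_k,\theta_k)$ replaced by $(\beta,\theta)$ for $k\ge k_0$. Under the substitution $y^k=-(1-\beta)z^{k-1}$, it is the second warm-up followed by (1.2) with
$$
\alpha=0,\qquad\tau=(1-\beta)/\beta,\qquad\sigma=1/(1-\beta). \tag{3.4}
$$
These steps satisfy $\tau\sigma=1+\tau$. So they lie on the boundary curve in (1.3), with $\|A^TA\|$ replaced by the mean eigenvalue.
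- For (3.4), condition (3.3) reads $L<2(1+\beta)=\psi(1)$, that is, $\zeta_+<1$.

## 4. Theoretical analysis

We first find the spectrum of the selected columns. We then prove convergence under (3.3), and nonconvergence when (3.3) is strictly reversed.

The first lemma is exact in every dimension. A determinant of the same kind appears in Zhou's density for the LASSO with fixed design [23]. Conditioning on a critical point in this way is the Kac–Rice method, used for AMP in [6].

For $r\ne0$, choose measurably a matrix $O_r\in\mathbb R^{m\times(m-1)}$ whose columns form an orthonormal basis of $r^\perp$. Put $G=O_r^TA$, so that

$$
A^TA=G^TG+vv^T. \tag{4.1}
$$

Let $\mathbb P_u$ be the law of an $(m-1)\times n$ matrix with independent $N(0,(I-uu^T)/m)$ rows.

**Lemma 4.1.** *On the event $1\le|S|<m$, the conditional law of $G$ given $(x^*,r,v)$ has a density with respect to $\mathbb P_u$ proportional to $D=\det(G_S^TG_S+v_Sv_S^T)$. For every Borel set $\mathcal E$, which may depend on $(x^*,r,v)$,*

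$$
\mathbb P(G\in\mathcal E\mid x^*,r,v)\le\frac m{m-|S|}\,\mathbb P_u(\mathcal E)^{1/2}. \tag{4.2}
$$

*Proof.* Fix a support $S$ of size $s$ and signs $\varsigma\in\{\pm1\}^S$. For almost every $A$, the vectors $b$ that produce this sign pattern are parametrized bijectively by

$$
b=r+A_Sx_S,\qquad\operatorname{sgn}x_S=\varsigma,\qquad A_S^Tr=\lambda\varsigma,\qquad\|A^Tr\|_\infty\le\lambda .
$$

The affine space $F=\{r:A_S^Tr=\lambda\varsigma\}$ is orthogonal to the range of $A_S$. Hence $db=(\det H_S)^{1/2}\,dx_S\,d_Fr$, where $d_Fr$ is Lebesgue measure on $F$.

On the set of pairs $(A_S,r)$ with $A_S^Tr=\lambda\varsigma$ we have

$$
(\det H_S)^{-1/2}\,d_Fr\,dA_S=\|r\|^{-s}\,dG_S\,dr .
$$

To see this, take a continuous test function $\phi$ with compact support in $\{A_S\text{ injective},\ r\neq0\}$. Push $\phi\,dA_S\,dr$ forward under $(A_S,r)\mapsto A_S^Tr$. Its continuous density at $\lambda\varsigma$ can be computed by integrating first in $r$ or first in $A_S$. These two computations give the two sides.

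We also have $dA_{S^c}=dv_{S^c}\,dG_{S^c}$, and $w=r+A\Delta$ with $\Delta=x^*-x^\circ$. So the joint density of $(x_S^*,r,v_{S^c},G)$ on this sign pattern is proportional to

$$
\frac{\det H_S}{\|r\|^{s}}\exp\Big(-\frac m2\big(\|v\|^2+\|G\|_F^2\big)-\frac{(\|r\|+v^T\Delta)^2+\|G\Delta\|^2}{2\nu^2}\Big).
$$

The remaining constraints do not involve $G$. By (4.1), $\det H_S=D$. The Gaussian factor gives each row of $G$ the precision matrix $mI+\Delta\Delta^T/\nu^2$, whose inverse is $(I-uu^T)/m$. This proves the first assertion.

Under $\mathbb P_u$, write $G_S=G_0\Sigma^{1/2}$ with $\Sigma=I-u_Su_S^T$, and rotate $\Sigma^{-1/2}v_S$ onto the last coordinate axis. Gram–Schmidt orthogonalization of the columns shows that $D$ is distributed as a constant multiple of $Y_{m-1}\cdots Y_{m-s+1}(Y_{m-s}+c)$. Here $c\ge0$, and the $Y_i$ are independent chi-square variables with $i$ degrees of freedom. Therefore

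$$
\frac{\mathbb E_uD^2}{(\mathbb E_uD)^2}\le\prod_{i=1}^s\Big(1+\frac2{m-i}\Big)=\frac{m(m+1)}{(m-s)(m-s+1)}\le\frac{m^2}{(m-s)^2}.
$$

The Cauchy–Schwarz inequality gives (4.2). ∎

Selection thus deforms a Wishart matrix in two directions. We locate the resulting outliers by the usual finite-rank reduction [5].

**Lemma 4.2.** *Let $s/m\to\beta$, and let $u,v\in\mathbb R^s$ be deterministic with $(\|u\|^2,\|v\|^2,u^Tv)\to(p,\beta\kappa^2,q)$. Put $\Sigma=I-uu^T$ and $H=\Sigma^{1/2}W\Sigma^{1/2}+vv^T$. Then $\lambda_{\max}(H)\to L$ and $\lambda_{\min}(H)\to\ell$ in probability. If $e$ is a deterministic unit vector with $e^Tu\to0$ and $e^Tv\to0$, then $e^TH^ie\to\int h^i\,d\pi_\beta$ in probability for every $i\ge0$.*

*Proof.* Take a real $\zeta>-1$ with $|\zeta|>\sqrt\beta$ and $\chi(\zeta)\ne0$. Put $h=\psi(\zeta)$ and $\iota=\operatorname{sgn}\zeta$. Then $\iota(hI-W)\succ0$ whp, and

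$$
\Sigma^{-1/2}(hI-H)\Sigma^{-1/2}=hI-W+\Theta,\qquad\Theta=\Sigma^{-1/2}(h\,uu^T-vv^T)\Sigma^{-1/2}.
$$

Let the columns of $V$ be an orthonormal basis of a plane containing $u$ and $v$. The matrix $\Theta$ is supported on this plane. By taking a Schur complement, $\iota(hI-H)\succ0$ if and only if

$$
\iota\big([V^T(hI-W)^{-1}V]^{-1}+V^T\Theta V\big)\succ0 .
$$

By (2.5) and (2.6), the first term in parentheses tends to $(\beta+\zeta)I_2$. After congruence by $\Sigma^{1/2}$, the matrix in parentheses is $N+o(1)$, where on the plane

$$
N=(\beta+\zeta)I+(1+\beta/\zeta)uu^T-vv^T,\qquad\det N\to(1+\beta/\zeta)\chi(\zeta).
$$

Here $1+\beta/\zeta>0$. The matrix $\iota N$ has an eigenvalue at least $|\beta+\zeta|$: test it on a vector orthogonal to $v$ if $\zeta>0$, and orthogonal to $u$ if $\zeta<0$. So whp, $\iota(hI-H)\succ0$ holds if $\chi(\zeta)>0$ and fails if $\chi(\zeta)<0$.

Since $H-W$ has bounded rank, $H$ also has eigenvalues close to both ends of the support of $\pi_\beta$. With the definition of $\zeta_\pm$, these facts give the two limits.

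For the last assertion, write $\Sigma^{1/2}=I-cuu^T$ with $0\le c\le1$, and expand $e^TH^ie$. Every term other than $e^TW^ie$ contains a factor $e^TW^ju$ or $e^TW^jv$. This factor tends to zero by (2.5), and the other factors are bounded whp. ∎

**Theorem 4.3.** *Assume (G). For every $\xi>0$ and every integer $t\geq1$ there is $\varepsilon>0$ such that whp the following holds. For all $J$ with $|J\triangle S|\le\varepsilon n$,*

$$
|\lambda_{\max}(H_J)-L|\le\xi,\qquad|\lambda_{\min}(H_J)-\ell|\le\xi, \tag{4.3}
$$

*and for all such $J$ and all $T\subseteq J$ with $|T|\le\varepsilon n$,*

$$
\Big\|(H_J^i)_{TT}-\Big(\int h^i\,d\pi_\beta\Big)I\Big\|\le\xi,\qquad0\le i\le t. \tag{4.4}
$$

*Proof.* In the model of Lemma 4.2, consider the quantities $\lambda_{\max}(H)$, $\lambda_{\min}(H)$ and $e^TH^ie$ for $i\le t$. On the set $\{\|G_0\|\le3\}$, whose complement has probability at most $e^{-m/2}$, each is a Lipschitz function of $G_0$ in the Frobenius norm. The Lipschitz constant depends only on $t$ and a bound for $\|v\|$. Extend these functions to all $G_0$ with the same constant.

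Lemma 4.2 holds along every admissible sequence. Arguing by contradiction, we obtain $\varepsilon_1>0$ with the following property. If $m\ge1/\varepsilon_1$ and

$$
(s/m,\ \|u\|^2,\ \|v\|^2,\ u^Tv,\ e^Tu,\ e^Tv)\ \text{ is within }\varepsilon_1\text{ of }\ (\beta,p,\beta\kappa^2,q,0,0), \tag{4.5}
$$

then the medians of the extended functions are within $\xi/4$ of the limits in Lemma 4.2. By Gaussian concentration [19], each quantity then deviates from its limit by more than $\xi/2$ with probability at most $3e^{-cm}$. The constant $c>0$ depends only on $\xi$, $t$ and the model.

By Lemma 2.2, for small $\varepsilon$ the triple $(x^*,r,v)$ is whp such that $(|J|,u_J,v_J,e)$ satisfies (4.5) for all admissible $J,T$ and all unit vectors $e$ supported on $T$. Condition on such a triple. Under $\mathbb P_u$, the matrix $G_J^TG_J+v_Jv_J^T$ has the law considered in Lemma 4.2.

Choose a $\frac14$-net of each unit sphere of $\mathbb R^T$, with at most $9^{|T|}$ points. The norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on this net. There are at most $\exp(C\varepsilon\log(1/\varepsilon)n)$ triples $(J,T,e)$. For small $\varepsilon$, a union bound shows that (4.3) or (4.4) fails with $\mathbb P_u$-probability at most $e^{-cm/2}$. Now apply (4.1) and (4.2). ∎

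We turn to the iteration. Put $a=1/(1+\tau)$ and $\eta=\tau\sigma/(1+\tau)$. On a fixed sign pattern with support $J$, the linear part of (1.2) is

$$
M_J(x,y)=\big(x-\sigma A_J^T[(1+\alpha)y^+-\alpha y],\ y^+\big),\qquad y^+=ay+(1-a)A_Jx .
$$

If $A_J$ is injective, its singular value decomposition splits $M_J$ orthogonally into scalar blocks $a$ and one $2\times2$ block for each eigenvalue $h$ of $H_J$. The characteristic polynomial of this block is

$$
P_h(\mu)=\mu^2-\big(1+a-(1+\alpha)\eta h\big)\mu+a-\alpha\eta h. \tag{4.6}
$$

We have $P_h(1)=\eta h>0$ and $P_h(0)<1$. So both roots lie in the open unit disc exactly when $P_h(-1)>0$, that is, when $(1+2\alpha)\tau\sigma h<4+2\tau$.

Let $\rho_*$ be the maximum of $a$ and the moduli of the roots of $P_h$ for $h\in[\ell,L]$. Then (3.3) says that $\rho_*<1$. The upper left block of $M_J^k$ is $Q_k(H_J)$, where the polynomials $Q_k$ are given by

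$$
\sum_{k\ge0}Q_k(h)\zeta^k=\frac1{K(\zeta,h)},\qquad K(\zeta,h)=1-\zeta+\eta h\,\frac{\zeta(1+\alpha-\alpha\zeta)}{1-a\zeta}.
$$

Put $c_k=\int Q_k\,d\pi_\beta$ and $\Gamma(\zeta)=\sum_kc_k\zeta^k$. This function is analytic for $|\zeta|<1/\rho_*$.

**Lemma 4.4.** *Assume (3.3).*

*(a) If $\alpha\ge a/2$, then $\operatorname{Re}\Gamma>0$ on the unit circle.*

*(b) For the parameters (3.4), $\Gamma\equiv1$.*

*Proof.* (a) Let $|\zeta|=1$ and $\vartheta=1-\operatorname{Re}\zeta\in[0,2]$. Direct calculation gives

$$
|1-a\zeta|^2\operatorname{Re}K(\zeta,h)=\vartheta\big[(1-a)^2+2a\vartheta\big]+\eta h\big[1-a+((3-a)\alpha-1)\vartheta-2\alpha\vartheta^2\big].
$$

The right side is affine in $\eta h$. At $\eta h=0$ it is nonnegative, and positive for $\vartheta>0$. At $\eta h=t_*:=2(1+a)/(1+2\alpha)$ it equals

$$
(2-\vartheta)\big[\tfrac12t_*(1-a)+2(\alpha t_*-a)\vartheta\big].
$$

This is positive at $\vartheta=0$. It is nonnegative on $[0,2]$, because $\alpha\ge a/2$ is equivalent to $\alpha t_*\ge a$.

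By (3.3), $0<\eta h<t_*$ on the support of $\pi_\beta$. So $\operatorname{Re}K>0$ and $\operatorname{Re}(1/K)>0$ there. Integrating over $h$ proves (a).

(b) Here $a=\beta$, $\eta=1$ and $\alpha=0$, so

$$
\frac1{K(\zeta,h)}=\frac{\beta-1/\zeta}{\psi(-1/\zeta)-h}.
$$

By (2.6), its integral equals $1$ for small $\zeta\neq0$. ∎

Part (b) reflects the known link between momentum methods and the orthogonal polynomials of $\pi_\beta$ [14].

The next proof is a passivity argument of the kind used in [10]. The new ingredient is (4.4). The few coordinates that change sign interact only through the average of $Q_k$ over the spectrum.

**Lemma 4.5.** *Assume (3.3). Let $\rho_*<\rho_1<\rho<1$, and suppose that $\operatorname{Re}\Gamma>0$ on $|\zeta|=1/\rho_1$. Then there are $\varepsilon,C>0$, independent of $n$, such that whp every run of (1.2) with $d_0\le\varepsilon\sqrt n$ satisfies $d_k\le C\rho^kd_0$ for all $k$.*

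*Proof.* Fix $\rho_0\in(\rho_*,\rho_1)$. By continuity of the roots and Cauchy's formula, there are $C_0$ and a neighborhood of $[\ell,L]$ such that

$$
\|M_J^k\|\le C_0\rho_0^k\qquad(k\ge0) \tag{4.7}
$$

whenever the spectrum of $H_J$ lies in that neighborhood. Let $2\gamma>0$ be the minimum of $\operatorname{Re}\Gamma$ on $|\zeta|=1/\rho_1$, and put $C_1=C_0(1-\rho_0^2/\rho_1^2)^{-1/2}$.

Whp $\|A\|\le2+\delta^{-1/2}$. One step of (1.2) is then Lipschitz with a constant $C_2$ independent of $n$. Choose $t$ so that

$$
(C_0+C_1^2/\gamma)\,C_2\,\rho_1^t\le\rho^{t+1}. \tag{4.8}
$$

Let $g^k$ be the argument of $\mathcal S_{\sigma\lambda}$ in (1.2). Put $T=T(g^0)\cup\dots\cup T(g^t)$ and $J=S\cup T$. For $k\le t$, $\|g^k-g^*\|$ is at most a constant times $d_0$. By Lemma 2.2(c), we can therefore make $|T|/n$ as small as we wish by decreasing $\varepsilon$. By Theorem 4.3 we may assume, simultaneously for all starting points with $d_0\le\varepsilon\sqrt n$, that (4.7) holds and that

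$$
\sum_{i=0}^{t}\rho_1^{-i}\,\|Q_i(H_J)_{TT}-c_iI\|\le\gamma . \tag{4.9}
$$

Outside $T$, the vectors $x^1,\dots,x^{t+1}$ have the signs of $x^*$. So they are supported on $J$. For $1\le k\le t$ define

$$
e^k=\big[(x^{k+1}-g^k)-(x^*-g^*)\big]_J .
$$

This vector is supported on $T$. Monotonicity of $\partial|\cdot|$ gives $\langle e^k,(x^{k+1}-x^*)_J\rangle\le0$.

The errors $E^k=((x^k-x^*)_J,\ y^k-y^*)$ satisfy

$$
E^{k+1}=M_J^kE^1+\sum_{i=1}^kM_J^{k-i}(e^i,0). \tag{4.10}
$$

Put $f^k=\rho_1^{-k}e^k$ and $F^2=\sum_{k=1}^t\|f^k\|^2$. Multiply the monotonicity inequalities by $\rho_1^{-2k}$ and add them. Using (4.7) and (4.10), and then (4.9), we get

$$
\begin{aligned}
0&\ge\sum_{1\le i\le k\le t}\rho_1^{-(k-i)}\langle f^k,Q_{k-i}(H_J)f^i\rangle-C_1Fd_1\\
&\ge\sum_{1\le i\le k\le t}\rho_1^{-(k-i)}c_{k-i}\langle f^k,f^i\rangle-\gamma F^2-C_1Fd_1 .
\end{aligned}
$$

By Parseval's identity and the definition of $\gamma$, the last sum is at least $2\gamma F^2$. Hence $F\le C_1d_1/\gamma$. Substituting this in (4.10) and using (4.8), we obtain

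$$
d_{t+1}\le C_0\rho_0^td_1+C_1\rho_1^tF\le\rho^{t+1}d_0 .
$$

The argument can now be restarted at step $t+1$. The intermediate iterates are controlled by $C_2$. ∎

To prove nonconvergence from a given starting point, we must exclude that the iterates land exactly on a stable subspace.

**Lemma 4.6.** *Consider either (1.2), started at a deterministic point or after a warm-up of fixed length, or the AMP iteration (1.4). Almost surely, the following three properties do not all hold:*

- *$(x^k)$ is bounded;*
- *$\operatorname{sgn}x^k$ is eventually constant, with support $J\neq\emptyset$;*
- *$P_h(-1)<0$ for $h=\|A_J\|^2$.*

*For (1.4), $P_h$ is formed with $(a,\eta,\alpha)=(|J|/m,1,0)$.*

*Proof.* There are countably many eventually constant sequences of sign patterns, so we may fix one. It determines all $\beta_k$. Each $x^k$ is then given by an affine function of $b$ whose coefficients are polynomials in $A$.

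Let $f$ be a unit eigenvector of $H_J$ for $h$, and put $\phi_k=f^Tx_J^k$. Eliminating the dual variable gives, for all $k$ from some $k_1$ on,

$$
\phi_{k+2}-\big(1+a-(1+\alpha)\eta h\big)\phi_{k+1}+(a-\alpha\eta h)\phi_k=\eta f^TA_J^Tb+\gamma_k .
$$

The terms $\gamma_k$ come from the thresholds. They are bounded and do not depend on $b$.

Since $P_h(-1)<0<P_h(1)$, the roots satisfy $\mu_1<-1<\mu_2<1$. The sequence $\phi_{k+1}-\mu_2\phi_k$ obeys a first-order recursion with multiplier $\mu_1$, which has exactly one bounded solution. As $(1-\mu_1)(1-\mu_2)=\eta h$, boundedness forces

$$
\phi_{k_1+1}-\mu_2\phi_{k_1}-(1-\mu_2)h^{-1}f^TA_J^Tb=-\sum_{i\ge0}\mu_1^{-i-1}\gamma_{k_1+i}. \tag{4.11}
$$

For fixed $A$, this is an affine equation in $b$. Call $A$ exceptional if $P_h(-1)<0$ and the linear part of (4.11) vanishes for every choice of $f$. The pair $(A,b)$ has a density. By Fubini's theorem, it suffices to show that the exceptional set, which is semialgebraic, is null.

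Fix $A$ with $P_h(-1)<0$, and put $b_0=A_Jf$. Replace $A$ by $tA$ with $t\ge1$. Then $f$ remains an eigenvector, and $h$ becomes $t^2h$. Evaluate the linear part of (4.11) at $b_0$. If $tA$ is exceptional, we get

$$
tR_1(t)-1=\mu_2(t)\,\big(tR_0(t)-1\big)
$$

with fixed polynomials $R_0,R_1$.

Suppose this holds for infinitely many $t\ge1$. Then the rational function $R=(tR_1-1)/(tR_0-1)$ satisfies $P_{t^2h}(R(t))\equiv0$. This equation is monic with polynomial coefficients, so $R$ has no poles and is a polynomial. The two roots are separated by $-1$ for all $t\geq1$, so continuity gives $R(t)=\mu_2(t)\in(-1,1)$ on $[1,\infty)$. Thus $R$ is a constant in $(-1,1)$, which contradicts $R(0)=1$.

The exceptional set therefore meets each ray from the origin in a countable set, and so it is null. ∎

We can now prove the main results.

**Theorem 4.7.** *Assume (G), and fix $\tau,\sigma>0$ and $\alpha\ge0$.*

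*(a) If (3.3) holds, then whp the method (1.2) converges linearly to $(x^*,y^*)$ from every point of a neighborhood, which may depend on the data.*

*(b) If also $\alpha\ge1/(2+2\tau)$, there are $\varepsilon,C>0$ and $\rho<1$, independent of $n$, such that whp*

$$
d_k\le C\rho^kd_0\quad\text{for all }k\ge0\text{ and all starting points with }d_0\le\varepsilon\sqrt n .
$$

*Either warm-up, with any sufficiently large fixed length, yields such a starting point whp.*

*(c) If $(1+2\alpha)\tau\sigma L>4+2\tau$, then whp $(x^k)$ does not converge. This holds for any deterministic starting point, and after either warm-up of any fixed length.*

*Proof.* (a) By (2.1), one step from a point near the saddle point produces the signs of $x^*$. The error then evolves by $M_S$, whose spectral radius is below one whp by (4.3).

(b) By Lemma 4.4(a) and continuity, Lemma 4.5 applies with $\rho_1$ close to one. The assertion about the AMP warm-up is Lemma 2.2(a).

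Let $\mathcal T$ be one step of the other warm-up. It is nonexpansive in the norm

$$
\|(x,y)\|_\diamond^2=\|x\|^2/\sigma_0+\|y\|^2/\tau_0+2y^TAx;
$$

see [9]. Whp this norm is equivalent to the Euclidean norm, with constants independent of $n$. Since $L\le(1+\delta^{-1/2})^2$, the estimate just proved applies to $\mathcal T$. So a fixed power $\mathcal T^t$ halves the $\diamond$-distance to $U^*=(x^*,y^*)$ on a $\diamond$-ball of radius $\varepsilon_1\sqrt n$ about $U^*$.

For $U$ outside this ball, compare $U$ with the point where the segment $[U^*,U]$ leaves the ball. Nonexpansiveness gives, for all $U$,

$$
\|\mathcal T^tU-U^*\|_\diamond\le\|U-U^*\|_\diamond-\tfrac12\min\{\|U-U^*\|_\diamond,\ \varepsilon_1\sqrt n\}.
$$

Since $\|U^*\|=O(\sqrt n)$ whp, a bounded number of steps from the origin suffices.

(c) If $x^k$ converges, so does $y^k$, and the limit is the saddle point. By (2.1), the signs of $x^k$ are eventually those of $x^*$. By (4.3), whp $P_h(-1)<0$ for $h=\|A_S\|^2$. This contradicts Lemma 4.6. ∎

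**Theorem 4.8.** *Assume (G).*

*(a) Let $\zeta_+<1$ and $\max\{\zeta_+,-\zeta_-\}<\rho<1$. There is $C$ such that, for every sufficiently large fixed $k_0$, frozen AMP satisfies whp*

$$
\|x^k-x^*\|\le C\rho^{\,k-k_0}\sqrt n\qquad\text{for all }k\ge k_0 .
$$

*(b) Let $\zeta_+>1$. For every fixed $k_0$, whp frozen AMP does not converge. Moreover, there is $\varepsilon>0$ such that whp the sequence $(x^k,z^k)$ of the original algorithm (1.4) does not converge to any point within distance $\varepsilon\sqrt n$ of $(x^*,z^*)$.*

*Proof.* (a) For the parameters (3.4), $P_h(\mu)=\mu^2-(1+\beta-h)\mu+\beta$. Its roots have modulus $\sqrt\beta$ when $h$ is in the support of $\pi_\beta$. They are $-\zeta$ and $-\beta/\zeta$ when $h=\psi(\zeta)$. Hence $\rho_*=\max\{\zeta_+,-\zeta_-\}$. Apply Lemmas 4.4(b), 4.5 and 2.2(a).

(b) The first assertion is Theorem 4.7(c). For the second, suppose that $(x^k,z^k)\to(x,z)$ within distance $\varepsilon\sqrt n$ of $(x^*,z^*)$. Then $x=\mathcal S_\theta(g)$ with $g=x+A^Tz$.

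Apply Lemma 2.2(c) with $\sigma=1/(1-\beta)$. The support $J$ of $x$, and the supports of all late iterates, differ from $S$ in at most $\xi n$ indices. Here $\xi$ can be made arbitrarily small by decreasing $\varepsilon$. In particular, these supports are nonempty and have fewer than $m$ elements.

Since $x\ne0$, we have $z\ne0$. The identity $\beta_kz^{k-1}=z^k-b+Ax^k$ then shows that $\beta_k$ converges. Its limit is $j/m$ for an integer $j<m$, and $(1-j/m)z=b-Ax$. Thus $x$ solves the LASSO with parameter $\theta(1-j/m)$.

Almost surely, (2.1) holds for each of these finitely many parameters. So the signs of $x^k$ are eventually those of $x$. Because $L>2(1+\beta)$, Theorem 4.3 gives $\|A_J\|^2>2(1+|J|/m)$ for small $\varepsilon$. This contradicts Lemma 4.6. ∎

## 5. Evaluation of the condition

### 5.1. The size of $L$

For $\delta<1$, define $\kappa_\delta$ by $\mathbb P(|Z|>\kappa_\delta)=\delta$.

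**Proposition 5.1.** *Assume (G) with $\delta<1$.*

*(a) $\beta\kappa^2\le L\le\big(2+\sqrt{2\log(e/\delta)}\big)^2$.*

*(b) If $\kappa_\delta>2$ and $\lambda<\nu\kappa_\delta(\kappa_\delta^2-4)/(\kappa_\delta^2-2)$, then $\zeta_+>1$.*

*(c) For fixed $\delta,\nu$ and law of $X$, we have $\zeta_+<1$ for all sufficiently large $\lambda$.*

*Proof.* (a) The lower bound follows from $H_S\succeq v_Sv_S^T$. For a fixed set $J$ of size $m$, $\mathbb P(\|A_J\|>2+t)\le e^{-mt^2/2}$. There are at most $(en/m)^m$ such sets, and one of them contains $S$. This gives the upper bound.

(b) We have $\mathbb P(|Z|>\kappa)\le\mathbb P(|X+\omega Z|>\theta)=\beta\delta<\delta$, so $\kappa>\kappa_\delta$. Hence $\lambda=\kappa\omega(1-\beta)\ge\kappa_\delta\nu(1-\beta)$. The hypothesis now gives $\beta(\kappa_\delta^2-2)>2$. By (a), $L>2(1+\beta)$.

(c) Since $\|r\|\le\|b\|$ and $\|b\|^2/m\to\omega_0^2$, Lemma 2.2(b) gives $\kappa\ge\lambda/\omega_0$. Therefore, as $\lambda\to\infty$,

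$$
\beta\kappa^2\le\delta^{-1}\kappa^2\,\mathbb P\big(|X|/\nu+|Z|>\kappa\big)\to0 .
$$

By (3.1), $\zeta_+\le\max\{\sqrt\beta,\beta\kappa^2\}$, which is below one for large $\lambda$. ∎

The upper bound in (a) gives step sizes that satisfy (3.3) without any knowledge of the signal.

The hypothesis $\kappa_\delta>2$ holds for $\delta\le0.045$. At the ratio $\delta=0.01$ used in [22], $\kappa_\delta\approx2.576$. There Theorem 4.8(b) applies to every signal law allowed by (G) as soon as $\lambda\le1.4\,\nu$.

### 5.2. The gain in speed

The number $\rho_*$ is the limit of the spectral radius of $M_S$, so it measures the speed of the final phase. Indeed, the real monic quadratics with roots in a given disc about zero form a convex set. The largest root modulus over $[\ell,L]$ is therefore attained at an endpoint, and (4.3) applies.

Take the rule (1.3) with equality and with $L$ in place of $\|A^TA\|$. Choose $\tau$ so that $a=(\sqrt L-\sqrt\ell)/(\sqrt L+\sqrt\ell)$. For $h\in[\ell,L]$ the roots of (4.6) then have modulus $\sqrt{a(1-h/L)}$, and

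$$
1-\rho_*=\sqrt{\ell/L}.
$$

In contrast, suppose that fixed parameters with $\alpha\geq0$ give convergence from every starting point whp. By the Appendix, they satisfy $\eta\le4\delta$. Since $P_\ell(1)=\eta\ell$, some root of $P_\ell$ lies within $\sqrt{\eta\ell}$ of $1$. Hence

$$
1-\rho_*\le2\sqrt{\delta\ell}.
$$

The new condition thus multiplies $1-\rho_*$ by at least $1/(2\sqrt{\delta L})$. For small $\delta$, this is at least of order $(\delta\log(1/\delta))^{-1/2}$.

## 6. Conclusions

On the Gaussian LASSO, the local step-size threshold of PDHG is determined by the explicit constant $L$ in (3.2). For $\alpha\ge1/(2+2\tau)$, and for the AMP parameters, all steps below this threshold can be used after a warm-up of bounded length. The same constant identifies a regime in which the original AMP has no limit near the LASSO solution on a fixed large instance.

We have not treated equality in (3.3) or non-Gaussian designs. The size of the basin for other parameters with $\alpha<1/(2+2\tau)$ remains open, as does the convergence of unfrozen AMP when $\zeta_+<1$.

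## Appendix

We show that $\|A^TA\|$ cannot be replaced by a smaller constant in a condition of the form (3.3) that guarantees convergence from every starting point. Let $A,b$ be arbitrary, and suppose that

$$
(1+2\alpha)\tau\sigma\|A^TA\|>4+2\tau .
$$

The map $\mathcal S_{\sigma\lambda}$ differs from the identity by a bounded map. So (1.2) has the form $U^{k+1}=MU^k+B^k$, where $U^k=(x^k,y^k)$, $M=M_{\{1,\dots,n\}}$, and $B^k$ is bounded uniformly in $k$ and $U^0$.

By (4.6) with $h=\|A^TA\|$, the matrix $M$ has an eigenvalue $\mu_1<-1$. For a corresponding left eigenvector $\varphi$ there is a constant $C$ such that

$$
|\varphi^TU^{k+1}|\ge|\mu_1|\,|\varphi^TU^k|-C .
$$

The iterates therefore diverge exponentially whenever $|\varphi^TU^0|>C/(|\mu_1|-1)$.
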